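# JUMPS OF THE STEP SIZE AND WEAK CONVERGENCE OF THE EXTRAGRADIENT METHOD WITH A NONEXPANSIVE MAPPING

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we let the step sizes tend to zero in the extragradient method of Nadezhkina and Takahashi, which seeks a common solution of a monotone Lipschitz variational inequality and a fixed point problem in a Hilbert space. Weak convergence turns out to depend on how often the step sizes jump, and not only on their size. Let $0<p<1$, and consider nonincreasing step sizes of order $n^{-p}$ with at most $m$ jumps between $N$ and $2N$ for large $N$. We prove that all such sequences give weak convergence for all nonexpansive mappings if and only if $p\le 2^{-m-2}$. The critical exponent is $1/4$ for $n^{-p}$, and it falls to $1/8$ when $n^{-p}$ is rounded to powers of two. With no bound on the number of jumps, convergence can fail for nonincreasing step sizes which tend to zero arbitrarily slowly. The convergence theorem extends to $(\alpha,\beta)$-generalized hybrid mappings with $\beta<\alpha+1$, but not to the mappings of García-Falset, Llorens-Fuster and Suzuki. All counterexamples are infinite-dimensional.

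2010 *Mathematics Subject Classification.* 47H09, 47H10, 47J25.

*Key words and phrases.* Variational inequality problem, extragradient method, vanishing step size, nonexpansive mapping, generalized hybrid mapping.

## 1. Introduction

In what follows, $H$ is a real Hilbert space, $C$ is a non-empty closed convex subset of $H$, and $P_C$ is the metric projection onto $C$. We write $F(S)$ for the set of fixed points of $S:C\to C$. The mapping $S$ is *nonexpansive* if $\|Sx-Sy\|\le\|x-y\|$ for all $x,y\in C$. It is *quasi-nonexpansive* if $F(S)\ne\emptyset$ and this inequality holds whenever $y\in F(S)$. We say that $I-S$ is *demiclosed at $0$* if $x_n\rightharpoonup u$ and $x_n-Sx_n\to0$ imply $u\in F(S)$.

Let $A:C\to H$ be monotone and Lipschitz continuous. Rescaling $A$ and the step sizes, we always assume that $A$ is $1$-Lipschitz continuous. Put
$$VI(C,A)=\{x\in C:\langle y-x,Ax\rangle\ge0,\ \forall y\in C\},\qquad \Omega=F(S)\cap VI(C,A).$$
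For $a>0$, Korpelevich's extragradient step [10] is given by
$$V_ax=P_C(x-aAx),\qquad U_ax=P_C(x-aAV_ax).$$
Fix $0<d<1$ and $0<\underline\alpha\le\overline\alpha<1$. For $\{a_n\}\subset(0,d]$, $\{\alpha_n\}\subset[\underline\alpha,\overline\alpha]$ and $x_1\in C$, consider
$$y_n=V_{a_n}x_n,\quad z_n=U_{a_n}x_n,\quad x_{n+1}=\alpha_nSz_n+(1-\alpha_n)x_n. \tag{1.1}$$
In 2006, Nadezhkina and Takahashi obtained the following result.

**Theorem 1.1** ([13]). *If $S$ is nonexpansive, $\Omega\neq\emptyset$ and $\inf_na_n>0$, then $\{x_n\}$, $\{y_n\}$ and $\{z_n\}$ converge weakly to a point of $\Omega$.*

Kubota, Takahashi and Takeuchi enlarged the class of mappings.

**Theorem 1.2** ([11]). *Theorem 1.1 remains true if $S$ is quasi-nonexpansive and $I-S$ is demiclosed at $0$.*

They applied this to the $(\alpha,\beta)$-*generalized hybrid* mappings of [8], defined by
$$\alpha\|Sx-Sy\|^2+(1-\alpha)\|x-Sy\|^2\le\beta\|Sx-y\|^2+(1-\beta)\|x-y\|^2,\quad\forall x,y\in C.$$
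They also applied it to the mappings of [6], which satisfy, for some $s\ge0$,
$$\|x-Sy\|\le s\|x-Sx\|+\|x-y\|,\quad\forall x,y\in C. \tag{1.2}$$
In [11, Remark 1] they point out that their argument breaks down when the step sizes tend to zero.

For the proximal point algorithm with a single operator, Brézis and Lions [2] showed that $\sum_na_n^2=\infty$ suffices for weak convergence. For the extragradient method with $S=I$, a residual is known to decrease [3], even with variable step sizes [17]. For products of resolvents with vanishing parameters, Passty [16] proved convergence of averages. For viscosity iterations, vanishing parameters are treated in [19] by comparing them with the anchoring weights. These results do not decide the convergence of (1.1).

Motivated by the remark in [11], we ask how the step sizes may be sent to zero. Call $\{a_n\}$ *admissible* if the conclusion of Theorem 1.1 holds for all $H$, $C$, $A$, $\{\alpha_n\}$, $x_1$ and all nonexpansive $S$ with $\Omega\ne\emptyset$. Let $\mathcal S_m(p)$ be the set of nonincreasing sequences in $(0,d]$ with these two properties:

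- $n^pa_n$ is bounded and bounded away from $0$.
- For some $L>0$ and all large $N$, at most $m$ indices $n\in[N,2N]$ are *jumps*, that is, satisfy $a_n-a_{n+1}>La_n/n$.

For $0<p<1$ and $0<c\le d$, we prove the following.

(a) Every sequence in $\mathcal S_m(p)$ is admissible if and only if $p\le2^{-m-2}$.

(b) The sequence $cn^{-p}$ is admissible if and only if $p\le1/4$. Its rounding $c\,2^{-\lfloor p\log_2n\rfloor}$ is admissible if and only if $p\le1/8$.

(c) Every null sequence in $(0,d]$ lies below a nonincreasing null sequence which is not admissible.

(d) The positive statements hold for generalized hybrid mappings with $\beta<\alpha+1$. For mappings satisfying (1.2), convergence can fail with $a_n=cn^{-p}$ for every $p\in(0,1)$.

The exponents arise as follows. Near time $N$, in the absence of jumps, the iterates need at least about $\sqrt N$ steps to travel a fixed distance. Each jump can replace this time by its square root. The method converges if the resulting time is at least of order $a_N^{-2}$, which is the time it needs to damp a rotation.

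The comparison of a curve with its time shifts in Theorem 4.1 is in the spirit of Djafari Rouhani's almost nonexpansive curves [4]. Our counterexamples prescribe an orbit and then extend the mapping, as in Genel and Lindenstrauss [7]. A curve of translates in $L^2(\mathbb R)$ was used for this purpose by Bauschke and Tung [1]. Steering an orbit through successive orthonormal vectors is familiar from Kopecká and Paszkiewicz [9].

## 2. Preliminaries

We use two known lemmas.

**Lemma 2.1** ([11, Lemmas 3.2, 3.5 and the proof of Lemma 3.6]). *Assume $VI(C,A)\ne\emptyset$. Let $0<a\le d$, $x\in C$, $y=V_ax$ and $z=U_ax$. Then:*

1. *$\|x-z\|\le2\|x-y\|$ and $\|x-z\|^2+2a\langle z-y,Ay\rangle\ge0$.*
2. *$\|z-u\|^2\le\|x-u\|^2-(1-d^2)\|x-y\|^2$ for $u\in VI(C,A)$.*
3. *If $\{x_n\}\subset C$ is bounded and $\|x_n-V_dx_n\|\to0$, then its weak cluster points lie in $VI(C,A)$.*

**Lemma 2.2** ([8, 18]). *If $S:C\to C$ is generalized hybrid and $F(S)\neq\emptyset$, then $S$ is quasi-nonexpansive and $I-S$ is demiclosed at $0$.*

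Every monotone subset of $H\times H$ lies in the graph of a maximal monotone operator $B$. By Minty's theorem [12], $(I+B)^{-1}$ is then a firmly nonexpansive mapping defined on all of $H$. A bounded linear operator $A$ is *skew* if $A^*=-A$; it is then monotone. For orthonormal $u,v$, put $(u\wedge v)x=\langle x,u\rangle v-\langle x,v\rangle u$. Given $\{\alpha_n\}$, we put $t_n=\sum_{i<n}\alpha_i$.

A mapping $S$ satisfies *Condition (Q)* if there is $M\ge0$ such that, for all $x,y\in C$,
$$\langle(x-Sx)-(y-Sy),x-y\rangle\ge-M(\|x-Sx\|^2+\|y-Sy\|^2).$$
Nonexpansive mappings satisfy it with $M=0$.

Let $m\ge0$ be an integer. A sequence $\{a_n\}$ satisfies *Condition* $(J_m)$ if there is $L\ge1$ such that, for every large $N$, some integer $P$ has the following properties:

- $L^{-1}a_N^{-2^{m+2}}\le P\le N/2$.
- $L^{-1}a_N\le a_n\le La_N$ for $N-P\le n\le N$.
- $|a_{n+1}-a_n|\le La_N/P$ for all $n\in[N-P,N)$, with at most $m$ exceptions.

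If $\inf_na_n>0$, then $(J_0)$ holds with $P=1$.

Finally, let $\{a_n\}$ be positive and nonincreasing. Take integers $m\ge0$ and $1\le n_0<\dots<n_{m+1}$, and put $\ell_i=n_{i+1}-n_i$ and $s_i=a_{n_i}$ for $0\le i\le m$. These integers form a *staircase* if $m=0$, or if
$$a_n=s_i\ \ (n_i\le n<n_{i+1}),\qquad s_0>\dots>s_m,\qquad \ell_0\ge\dots\ge\ell_m .$$
The *cost* of the staircase is
$$\chi=\frac1{n_0}+\frac{n_1}{\ell_0^2}+\sum_{i=1}^m\frac{1+\ell_{i-1}s_{i-1}^2}{\ell_i^2(s_{i-1}-s_i)^2}+\ell_ms_m^2 .$$

## 3. Lemmas

The first two lemmas serve the convergence theorem. The inequalities in Lemma 3.1 are standard (see [5, 14]), and we include the short proofs.

**Lemma 3.1.** *Assume $VI(C,A)\neq\emptyset$. For $0<a\le d$ and $x,u\in C$, the following hold:*

1. *$\|x-V_ax\|\ge(a/d)\|x-V_dx\|$.*
2. *$\langle x-U_ax,x-u\rangle\ge a\langle AV_ax,V_ax-u\rangle$.*

*Proof.* (1) Put $v=x-V_ax$ and $w=x-V_dx$. The variational characterization of $P_C$ gives $\langle v/a-Ax,w-v\rangle\ge0$ and $\langle w/d-Ax,v-w\rangle\ge0$. Hence
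$$0\le\langle v/a-w/d,w-v\rangle\le(\|v\|/a-\|w\|/d)(\|w\|-\|v\|).$$
If $\|v\|/a<\|w\|/d$, the right side is negative, which is impossible.

(2) Put $y=V_ax$ and $z=U_ax$. Since $\langle x-aAy-z,z-u\rangle\ge0$, we have
$$\langle x-z,x-u\rangle\ge\|x-z\|^2+a\langle Ay,z-y\rangle+a\langle Ay,y-u\rangle .$$
Now apply Lemma 2.1 (1). □

**Lemma 3.2.** *Let $S$ be quasi-nonexpansive and satisfy Condition (Q), and let $\Omega\ne\emptyset$. For the sequences (1.1), put*
$$v_n=x_n-Sz_n,\qquad\varepsilon_n=\|x_n-y_n\|+\|v_n\|.$$
*Then $\{\|x_n-u\|\}$ is nonincreasing for $u\in\Omega$, and $\sum_n\varepsilon_n^2<\infty$. Moreover, there is $K>0$ such that*
$$\langle v_n-v_l,\xi-\xi'\rangle\ge-K\Big(1+\frac{a_n}{a_l}\Big)(\varepsilon_n^2+\varepsilon_l^2)-K\Big|\frac{a_n}{a_l}-1\Big|\varepsilon_l \tag{3.1}$$
*for all $n,l$ and all $\xi$, $\xi'$ in the segments $[x_n,x_{n+1}]$, $[x_l,x_{l+1}]$, respectively.*

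*Proof.* For $u\in\Omega$, Lemma 2.1 (2) gives
$$\|x_{n+1}-u\|^2\le\|x_n-u\|^2-\alpha_n(1-d^2)\|x_n-y_n\|^2-\alpha_n(1-\alpha_n)\|v_n\|^2 .$$
This proves the first two assertions.

Write $v_n=v_n'+v_n''$, where $v_n'=x_n-z_n$ and $v_n''=z_n-Sz_n$. Both vectors have norm at most $2\varepsilon_n$. By Lemma 3.1 (2) and the monotonicity of $A$,
$$\langle v_n',x_n-y_l\rangle+\frac{a_n}{a_l}\langle v_l',x_l-y_n\rangle\ge a_n\langle Ay_n-Ay_l,y_n-y_l\rangle\ge0 .$$
Therefore
$$\langle v_n'-v_l',x_n-x_l\rangle\ge-2\Big(1+\frac{a_n}{a_l}\Big)\varepsilon_n\varepsilon_l-2\Big|\frac{a_n}{a_l}-1\Big|\varepsilon_l\|x_n-x_l\| .$$
Condition (Q), applied to $z_n$ and $z_l$, gives
$$\langle v_n''-v_l'',x_n-x_l\rangle\ge-4M(\varepsilon_n^2+\varepsilon_l^2)-4(\varepsilon_n+\varepsilon_l)^2.$$
Add these inequalities and use the boundedness of $\{x_n\}$. Replacing $x_n-x_l$ by $\xi-\xi'$ changes the left side by at most $(\varepsilon_n+\varepsilon_l)^2$. □

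The other three lemmas serve the counterexamples. The first shows that an approximate orbit is enough.

**Lemma 3.3.** *Let $C=H$, let $B$ be maximal monotone, and put $T=(I+B)^{-1}$ and $T_\mu=(1-\mu)I+\mu T$. Let $a_n\in(0,d]$, $\alpha_n,\mu_n\in(0,1]$ and $b_n\in B\bar x_n$. Define $x_1=\bar x_1$ and*
$$x_{n+1}=\alpha_nT_{\mu_n}U_{a_n}x_n+(1-\alpha_n)x_n .$$
*Then*
$$\sup_n\|x_n-\bar x_n\|\le\sum_n\|\bar x_{n+1}-\bar x_n+\alpha_n(a_nA\bar x_n+\mu_nb_n)\|+\Big(\sum_n\gamma_n\Big)^{1/2},$$
*where $\gamma_n=\frac3{1-d^2}(a_n^2\|A\bar x_n\|^2+\|b_n\|^2)$.*

*Proof.* We omit the index $n$. Put $y=x-aAx$, $z=x-aAy$ and $\bar z=\bar x-aA\bar x$. Since $x-\bar x=(y-\bar x)+aAx$ and $A$ is monotone,
$$\begin{aligned}\|z-\bar z\|^2&\le\|x-\bar x\|^2-2a^2\langle Ay-A\bar x,Ax\rangle+a^2\|Ay-A\bar x\|^2\\&=\|x-\bar x\|^2+a^2(\|Ay-Ax-A\bar x\|^2-\|Ax\|^2)\\&\le\|x-\bar x\|^2+a^2\|A\bar x\|^2/(1-d^2).\end{aligned}$$
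In the last step we used $\|Ay-Ax\|\le d\|Ax\|$ and maximized over $\|Ax\|$.

Next put $w=aA\bar x+b$ and $w'=z-Tz-b$. The monotonicity of $B$ gives $\langle w',Tz-\bar x\rangle\ge0$. Since $z-\bar z=(Tz-\bar x+w)+w'$ and $\bar x-w=\bar z-b$, we have
$$\|z-\bar z\|^2\ge\|Tz-(\bar z-b)\|^2+2\langle w',w\rangle+\|w'\|^2\ge\|Tz-(\bar z-b)\|^2-\|w\|^2 .$$
Using the convexity of $\|\cdot\|^2$ twice, we obtain
$$\|x_{n+1}-\bar x_n+\alpha_n(a_nA\bar x_n+\mu_nb_n)\|^2\le\|x_n-\bar x_n\|^2+\gamma_n .$$
The assertion follows by induction, because $\sqrt{(r+\sqrt s)^2+\gamma}\le r+\sqrt{s+\gamma}$ for $r,s,\gamma\ge0$. □

For an operator $A$ and sequences $q=\{q_n\}$ and $c=\{c_n\}$, we write
$$\Lambda_n(A,q,c)=\|q_{n+1}-q_n+\alpha_n(a_nAq_n+c_n)\|+a_n^2\|Aq_n\|^2+\|c_n\|^2 .$$
The next lemma uses a staircase to carry a unit vector $g$ to an orthogonal unit vector $e$. Each drop of the step size releases a rotation which was balanced until then.

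**Lemma 3.4.** *Let $n_0<\dots<n_{m+1}$ be a staircase of cost $\chi$, let $1\le N\le n_0$, and let $\{\alpha_n\}\subset[\underline\alpha,1]$. Let $g,e$ be orthonormal, and let $E$ be an infinite-dimensional closed subspace orthogonal to both. Then there are a skew operator $A'$ vanishing on $E^\perp$ and vectors $q_n,c_n\in\operatorname{span}\{g,e\}\oplus E$ $(N\le n<n_{m+1})$ such that $q_N=g$ and, with $q_{n_{m+1}}=e$, the following hold for $N\le n,l<n_{m+1}$:*

1. *$\|q_n\|=1$, $\langle c_n,q_n\rangle=0$ and $\langle c_n,q_l\rangle+\langle c_l,q_n\rangle\le0$.*
2. *$\langle q_n,g\rangle\ge0$ and $\langle q_n,e\rangle\ge0\ge\langle c_n,e\rangle$; also $\langle q_n,e\rangle=0$ if $n<n_m$.*
3. *$\|A'\|^2\le K\chi$ and $\sum_{N\le n<n_{m+1}}\Lambda_n(A',q,c)\le K\chi$, where $K$ depends only on $\underline\alpha$.*

*Proof.* If $m\ge1$, take orthonormal $u_0,\dots,u_m\in E$ and put $u_{m+1}=e$. If $m=0$, put $u_0=e$.

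Fix a smooth function $\varphi\ge0$ of norm one in $L^2(\mathbb R)$, supported in $[0,1]$, symmetric about $1/2$ and nondecreasing on $[0,1/2]$. Put $\varphi_\tau=\varphi(\cdot-\tau)$. Since $\varphi$ is a positive mixture of indicators of concentric intervals, $\langle\varphi_\tau,\varphi_{\tau'}\rangle$ is a nonincreasing function of $|\tau-\tau'|$. It vanishes when $|\tau-\tau'|\ge1$.

Put $\omega_0=1/(t_{n_1}-t_{n_0})$, $\tau_n=\omega_0(t_n-t_N)$ and $\tau^*=\tau_{n_1}\ge1$. Choose a linear isometry of $L^2(\mathbb R)$ into $H$ which sends $\varphi_0$ to $g$ and $\varphi_{\tau^*}$ to $u_0$, and sends their orthogonal complement into $E\cap\{u_0,\dots,u_m\}^\perp$. Let $\Gamma(\tau)$ be the image of $\varphi_\tau$. For $\tau,\tau'\in[0,\tau^*]$ we have
$$\langle\Gamma'(\tau),\Gamma(\tau')\rangle+\langle\Gamma(\tau),\Gamma'(\tau')\rangle=0,\qquad\langle\Gamma'(\tau),u_0\rangle\ge0. \tag{3.2}$$
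Moreover, $\Gamma(\tau)$ has nonnegative inner products with $g$ and $u_0$, and $\langle\Gamma(\tau_n),u_0\rangle=0$ for $n\le n_0$. For $N\le n<n_1$, put
$$q_n=\Gamma(\tau_n),\qquad w_n=\omega_0\Gamma'(\tau_n).$$
If $m=0$, put $A'=D=0$.

Suppose $m\ge1$. Put $R_i=u_{i-1}\wedge u_i$ for $1\le i\le m+1$. For $1\le i<m$, let $Q_i=R_i$ and $\vartheta_i=\pi/2$. Let $Q_m=R_m+R_{m+1}$ and $\vartheta_m=\pi/\sqrt2$. Then
$$\begin{aligned}\exp(tQ_i)u_{i-1}&=\cos t\;u_{i-1}+\sin t\;u_i\qquad(i<m),\\ \exp(\sqrt2\,tQ_m)u_{m-1}&=\cos^2t\;u_{m-1}+\sqrt2\sin t\cos t\;u_m+\sin^2t\;e .\end{aligned}$$
So in time $\vartheta_i$ the $i$-th curve goes from $u_{i-1}$ to $u_i$, or to $e$ if $i=m$, with nonnegative coordinates. For $1\le i\le m$, put
$$\omega_i=\frac{\vartheta_i}{t_{n_{i+1}}-t_{n_i}},\qquad\lambda_i=\frac{\omega_i}{s_{i-1}-s_i}.$$
Define the skew operators
$$A'=\sum_{i=1}^m\lambda_iR_i,\qquad D=\sum_{i=1}^m\lambda_is_{i-1}R_i+\omega_mR_{m+1}.$$
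For $1\le i\le m$ and $n_i\le n<n_{i+1}$, put
$$q_n=\exp\big(\omega_i(t_n-t_{n_i})Q_i\big)u_{i-1},\qquad w_n=\omega_iQ_iq_n .$$

In all cases define $c_n=-w_n-a_nA'q_n$. Then $\|q_n\|=1$ and $\langle c_n,q_n\rangle=0$. Since $A'q_n\in E$, we have $\langle c_n,e\rangle=-\langle w_n,e\rangle$, and (2) follows from the formulas above.

We finish the proof of (1). Let $n<n_1$. If $m\ge1$, then $A'q_n=\lambda_1\langle q_n,u_0\rangle u_1$ and $Dq_n=s_0A'q_n$, and either $\langle q_n,u_0\rangle=0$ or $a_n=s_0$. Hence, for every $m$,
$$c_n+Dq_n=-\omega_0\Gamma'(\tau_n)\qquad(n<n_1).$$
Let $n_i\le n<n_{i+1}$ with $i\ge1$. In $D-s_iA'$, the coefficient of $R_i$ is $\omega_i$, and that of $R_{i+1}$ is $0$ if $i<m$. Hence $c_n+Dq_n=0$ if $i=1$, and
$$c_n+Dq_n=-\lambda_{i-1}(s_{i-2}-s_i)\langle q_n,u_{i-1}\rangle u_{i-2}\qquad(i\ge2).$$
Every $q_l$ has nonnegative inner products with all the $u_i$. So $\langle c_n+Dq_n,q_l\rangle\le0$ whenever $n\ge n_1$. The same holds if $n<n_1\le l$, since then
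$$\langle\Gamma'(\tau_n),q_l\rangle=\langle\Gamma'(\tau_n),u_0\rangle\langle q_l,u_0\rangle\ge0.$$
If $n,l<n_1$, the terms $\langle c_n+Dq_n,q_l\rangle$ and $\langle c_l+Dq_l,q_n\rangle$ cancel by (3.2). As $D$ is skew, (1) follows.

We prove (3), with $K$ changing from line to line. We have $\omega_i\le K/\ell_i$, and so
$$\sum_{i=1}^m\lambda_i^2(1+\ell_{i-1}s_{i-1}^2)\le K\chi .$$
Summing separately over even and odd $i$ gives $\|A'\|\le2\max_i\lambda_i$. By Taylor's formula, $\|q_{n+1}-q_n-\alpha_nw_n\|+\|w_n\|^2\le K\omega_i^2$ on the $i$-th curve, where $\Gamma$ counts as the $0$-th. The sum of these terms is at most
$$K\Big(\frac{n_1}{\ell_0^2}+\sum_{i=1}^m\frac1{\ell_i}\Big)\le K\chi,$$
because $\ell_{i-1}\ge\ell_i$. Finally, $A'q_n=0$ for $n<n_0$, and $\|A'q_n\|\le\lambda_{i-1}+\lambda_i+\lambda_{i+1}$ for $n_i\le n<n_{i+1}$, where undefined $\lambda$'s are $0$. Since $\ell_is_i^2$ is nonincreasing in $i$,
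$$\sum_na_n^2\|A'q_n\|^2\le9\sum_{i=1}^m\ell_{i-1}s_{i-1}^2\lambda_i^2\le K\chi .$$
This proves (3). □

We now let the orbit leave $e$ again, and repeat the excursion infinitely often.

**Lemma 3.5.** *Let $\{a_n\}$ be positive and nonincreasing, with $\sum_na_n=\infty$ and with staircases of arbitrarily small cost. Let $\{\alpha_n\}\subset[\underline\alpha,1]$ and $\delta>0$, and let $H$ be infinite-dimensional. Then there are a skew operator $A$ with $\|A\|\le1$, a maximal monotone operator $B$ with $0\in B0$, a unit vector $e$ and points $b_n\in B\bar x_n$ such that*
$$\sum_n\Lambda_n(A,\bar x,b)\le\delta$$
*and $\langle\bar x_n,e\rangle$ takes each of the values $0$ and $1$ infinitely often.*

*Proof.* Take orthonormal vectors $e,f,f',g_1,g_2,\dots$ and mutually orthogonal infinite-dimensional closed subspaces $E_1,E_2,\dots$, all orthogonal to these vectors. We construct blocks of indices $[N_j,N_{j+1})$, starting from $N_1=1$ and a small $\delta_1\in(0,1/2]$.

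Suppose $N_j$ and $\delta_j$ are given. Choose a staircase with $n_0\ge N_j$ and small cost $\chi$. Apply Lemma 3.4 with $N=N_j$, $g=g_j$ and $E=E_j$, and call the resulting operator $A_j$. Let $N_{j+1}>n_{m+1}$ be the least integer with
$$\Theta:=t^*_{N_{j+1}}\ge\frac{1+\ell_ms_m}{\delta_j},\qquad\text{where }t_n^*=\sum_{n_{m+1}\le i<n}\alpha_ia_i .$$
By minimality, $\Theta\le(1+\ell_ms_m)/\delta_j+s_m$. Also $\sum_{n_m\le n<N_{j+1}}a_n^2\le\ell_ms_m^2+s_m\Theta/\underline\alpha$ and $s_m^2\le\ell_ms_m^2\le\chi$. So we can choose $\chi$ small enough that $\|A_j\|\le1$ and
$$\sum_{N_j\le n<n_{m+1}}\Lambda_n(A_j,q,c)\le\delta_j^2,\qquad\sum_{n_m\le n<N_{j+1}}a_n^2\le\delta_j^2 . \tag{3.3}$$
Put
$$\eta_j=\frac\pi{2\Theta},\qquad\tilde g_j=\sqrt{1-\eta_j^2}\,g_{j+1}-\eta_jf,\qquad\nu_j=f+\eta_j\tilde g_j .$$
Then $\eta_j(1+\ell_ms_m)\le2\delta_j$, $\|\nu_j\|\le1$ and $\nu_j\perp\tilde g_j$. For $n_{m+1}\le n<N_{j+1}$, put
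$$\psi_n=\eta_jt_n^*\in[0,\pi/2],\qquad q_n=\cos\psi_n\,e+\sin\psi_n\,\tilde g_j,\qquad c_n=0 .$$
For every $n$ in the block, put $\tilde c_n=c_n-a_n\langle q_n,e\rangle\nu_j$. By (3.3), $\|\tilde c_n\|\le2\delta_j$. Finally, put
$$\kappa_j=\delta_j/N_{j+1},\qquad\delta_{j+1}=\kappa_j^2/16 .$$
This completes the construction of the $j$-th block.

Define $A=e\wedge f+\sum_jA_j$. The summands act on mutually orthogonal subspaces, so $A$ is skew and $\|A\|\le1$. For $n$ in the $j$-th block, define
$$\bar x_n=q_n+\kappa_jf',\qquad b_n=\tilde c_n+\kappa_jf' .$$
In each block, $\langle\bar x_n,e\rangle$ equals $0$ at $n=N_j$ and $1$ at $n=n_{m+1}$.

We estimate the sum of $\Lambda_n$ over the $j$-th block. For $n<n_{m+1}$, we have $Aq_n=A_jq_n+\langle q_n,e\rangle f$, and hence
$$a_nAq_n+\tilde c_n=a_nA_jq_n+c_n-a_n\eta_j\langle q_n,e\rangle\tilde g_j .$$
The norms of the last terms add up to at most $\eta_j\ell_ms_m\le2\delta_j$. For $n\ge n_{m+1}$, we have
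$$a_nAq_n+\tilde c_n=a_n\eta_j(\sin\psi_n\,e-\cos\psi_n\,\tilde g_j).$$
So the first term of $\Lambda_n(A,q,\tilde c)$ is a Taylor remainder, and it is at most $a_n^2$. At the last index we must add $\|\tilde g_j-g_{j+1}\|\le2\eta_j\le4\delta_j$. The quadratic terms are controlled by (3.3). Since $Af'=0$, passing from $(q,\tilde c)$ to $(\bar x,b)$ adds at most $3\delta_j$. Thus the block contributes at most an absolute constant times $\delta_j$. As $\sum_j\delta_j\le2\delta_1$, a small $\delta_1$ gives the required bound.

It remains to show that the pairs $(\bar x_n,b_n)$ and $(0,0)$ form a monotone set. The vector $\nu_j$ is orthogonal to every $q_l$ of the $j$-th block. So Lemma 3.4 (1) and (2) give
$$\langle\tilde c_n,q_n\rangle=0,\qquad\langle\tilde c_n,q_l\rangle+\langle\tilde c_l,q_n\rangle\le0$$
for $n,l$ in the same block. This settles such pairs, and it also gives $\langle b_n,\bar x_n\rangle\ge0$.

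Let $n$ be in the $i$-th block and $l$ in the $j$-th block, with $i<j$. Then $\langle c_n,q_l\rangle=\langle c_n,e\rangle\langle q_l,e\rangle\le0$, and
$$\langle\nu_i,q_l\rangle=(1-\eta_i^2)\langle f,q_l\rangle+\eta_i\sqrt{1-\eta_i^2}\,\langle g_{i+1},q_l\rangle\ge-\eta_j .$$
Since $0\le a_n\langle q_n,e\rangle\le1$, we get $\langle\tilde c_n,q_l\rangle\le\eta_j\le2\delta_j$. Also $\langle\tilde c_l,q_n\rangle\le2\delta_j$. Therefore
$$\langle b_n-b_l,\bar x_n-\bar x_l\rangle\ge(\kappa_i-\kappa_j)^2-4\delta_j\ge\kappa_i^2/4-4\delta_{i+1}=0 .$$
Let $B$ be a maximal monotone extension of this set. □

## 4. Main Results

We first prove the convergence theorem.

**Theorem 4.1.** *Let $A:C\to H$ be monotone and $1$-Lipschitz continuous. Let $S:C\to C$ be a quasi-nonexpansive mapping which satisfies Condition (Q) and for which $I-S$ is demiclosed at $0$. Assume $\Omega\neq\emptyset$. Let $\{\alpha_n\}\subset[\underline\alpha,\overline\alpha]$, and let $\{a_n\}\subset(0,d]$ satisfy Condition $(J_m)$ for some $m\ge0$. Then the sequences $\{x_n\}$, $\{y_n\}$ and $\{z_n\}$ in (1.1) converge weakly to a point of $\Omega$.*

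*Proof.* We use the notation of Lemma 3.2. The function $r(x)=\|x-V_dx\|$ is $3$-Lipschitz continuous, and Lemma 3.1 (1) gives
$$a_nr(x_n)\le d\,\varepsilon_n . \tag{4.1}$$
We claim that $r(x_n)\to0$. Assume instead that $r(x_N)\ge2\rho>0$ for infinitely many $N$, and take all limits along these $N$. By (4.1), $a_N\to0$. So the integer $P$ in Condition $(J_m)$ tends to infinity. Put $\theta^2=\sum_{n\ge N/2}\varepsilon_n^2$; then $\theta\to0$. Below, $K$ denotes constants independent of $N$.

For $t_n\le t<t_{n+1}$, put $x(t)=x_n-(t-t_n)v_n$ and $\varepsilon(t)=\varepsilon_n$. The curve $x(t)$ is continuous, and $x(t_n)=x_n$. On $\mathcal I=[t_{N-P},t_N]$, we have $\int_{\mathcal I}\varepsilon^2\le\theta^2$ and $\underline\alpha P\le|\mathcal I|\le P$.

The points $t_{n+1}$, with $n$ exceptional in Condition $(J_m)$, cut $\mathcal I$ into at most $m+1$ pieces. Let $[\sigma_0,\sigma_1]$ be a longest piece, so that $\sigma_1-\sigma_0\ge\underline\alpha P/(m+1)$. List the later endpoints as $\sigma_1\le\dots\le\sigma_{m+1}=t_N$, with repetitions if necessary.

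*Step 1.* Let $0\le\tau\le\sqrt P$ and $\sigma_i\le s\le t\le\sigma_{i+1}-\tau$. We show that
$$\|x(t+\tau)-x(t)\|^2\le\|x(s+\tau)-x(s)\|^2+K\theta . \tag{4.2}$$
For almost all $t'\in[s,t]$, the indices $n,l$ belonging to $t'$ and $t'+\tau$ differ by at most $K\sqrt P$, and no exceptional index separates them. Hence $|a_n/a_l-1|\le K/\sqrt P$. By (3.1), the derivative of $\|x(t'+\tau)-x(t')\|^2$ is at most
$$K\big(\varepsilon(t')^2+\varepsilon(t'+\tau)^2+P^{-1/2}\varepsilon(t'+\tau)\big).$$
Integration and the Cauchy–Schwarz inequality give (4.2).

*Step 2.* Put $h_i=P^{2^{-i}}$. We show by induction on $i=1,\dots,m+1$ that
$$\operatorname{diam}x([\sigma_i-h_i,\sigma_i])\to0 . \tag{4.3}$$
These intervals lie in $\mathcal I$ for large $N$.

For $0\le\tau\le h_1=\sqrt P$, we have
$$\int_{\sigma_0}^{\sigma_1-\tau}\|x(s+\tau)-x(s)\|^2ds\le\tau^2\theta^2\le P\theta^2 .$$
So the integrand is at most $K\theta^2$ at some $s$. By (4.2), $\|x(\sigma_1)-x(\sigma_1-\tau)\|^2\le K\theta$, uniformly in $\tau$. This proves (4.3) for $i=1$.

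Assume (4.3) for some $i\le m$. At least $\lfloor h_i\rfloor$ points $t_l$ lie in $[\sigma_i-h_i,\sigma_i)$. For one of them, $\varepsilon_l\le K\theta/\sqrt{h_i}=K\theta/h_{i+1}$. We apply (3.1) with $\xi'=x_l$, and use $\|v_l\|\le\varepsilon_l$ and $a_n/a_l\le L^2$. For almost all $t\in\mathcal I$, whether or not jumps intervene, we obtain
$$\frac d{dt}\|x(t)-x_l\|^2\le K(\varepsilon(t)^2+\varepsilon_l).$$
Thus, for $t\in[\sigma_i,\sigma_i+h_{i+1}]\cap\mathcal I$,
$$\|x(t)-x_l\|^2\le\|x(\sigma_i)-x_l\|^2+K\theta .$$
Together with the induction hypothesis, this gives
$$\operatorname{diam}x([\sigma_i-h_i,\sigma_i+h_{i+1}]\cap\mathcal I)\to0 . \tag{4.4}$$
If $\sigma_{i+1}\le\sigma_i+h_{i+1}$, the interval in (4.4) contains $[\sigma_{i+1}-h_{i+1},\sigma_{i+1}]$. Otherwise, apply (4.2) with $s=\sigma_i$ and $t=\sigma_{i+1}-\tau$ for $0\le\tau\le h_{i+1}$, and use (4.4). In both cases (4.3) holds for $i+1$.

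*Step 3.* Put $h=h_{m+1}$. Condition $(J_m)$ gives $h\ge a_N^{-2}/L$. By (4.3), for large $N$ we have $r(x_n)\ge\rho$ whenever $t_n\in[t_N-h,t_N)$. There are at least $\lfloor h\rfloor$ such indices, so (4.1) yields
$$\theta^2\ge\lfloor h\rfloor\Big(\frac{\rho\,a_N}{Ld}\Big)^2 .$$
The right side is bounded away from $0$. This contradiction proves the claim.

By Lemma 2.1 (3), every weak cluster point of $\{x_n\}$ lies in $VI(C,A)$. Since $x_n-z_n\to0$ and $z_n-Sz_n\to0$, it also lies in $F(S)$. As $\lim_n\|x_n-u\|$ exists for each $u\in\Omega$, Opial's property [15] shows that $\{x_n\}$ converges weakly to a point of $\Omega$. The sequences $\{y_n\}$ and $\{z_n\}$ have the same weak limit, because $\varepsilon_n\to0$. □

The second theorem goes in the opposite direction.

**Theorem 4.2.** *Let $\{a_n\}\subset(0,d]$ be nonincreasing, with $\sum_na_n=\infty$ and with staircases of arbitrarily small cost. Let $C=H$ be infinite-dimensional, and let $\{\alpha_n\}\subset[\underline\alpha,\overline\alpha]$. Then there are a skew operator $A$ with $\|A\|\le1$, a firmly nonexpansive mapping $S:H\to H$ and $x_1\in H$ such that $0\in\Omega$, but $\{x_n\}$ in (1.1) does not converge weakly.*

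*Proof.* Apply Lemma 3.5 with $\delta+(3\delta/(1-d^2))^{1/2}\le1/3$. Put $S=(I+B)^{-1}$ and $x_1=\bar x_1$. Then $S0=0$ and $A0=0$. Lemma 3.3 with $\mu_n=1$ gives $\|x_n-\bar x_n\|\le1/3$ for all $n$. Hence $\langle x_n,e\rangle$ is at least $2/3$ infinitely often, and at most $1/3$ infinitely often. □

**Remark 1.** Infinite dimension is essential. Under the assumptions of Theorem 4.1, suppose $\dim H<\infty$ and replace $(J_m)$ by $\sum_na_n^2=\infty$. Then (4.1) gives $\liminf_nr(x_n)=0$, so a subsequence converges in norm to some $u\in\Omega$. Since $\{\|x_n-u\|\}$ is nonincreasing, the whole sequence converges.

## 5. Applications

We now derive statements (a)–(d) of the Introduction. The first result covers nonexpansive, nonspreading and hybrid mappings, for which $(\alpha,\beta)$ is $(1,0)$, $(2,1)$ and $(3/2,1/2)$, respectively.

**Theorem 5.1.** *The conclusion of Theorem 4.1 holds when the assumptions on $S$ are replaced by the assumption that $S:C\to C$ is $(\alpha,\beta)$-generalized hybrid with $\beta<\alpha+1$.*

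*Proof.* Put $v=x-Sx$ and $w=y-Sy$. Adding the defining inequalities for $(x,y)$ and $(y,x)$ and expanding, we get
$$2(1+\alpha-\beta)\langle v-w,x-y\rangle\ge2\alpha\|v-w\|^2+(1-\alpha-\beta)(\|v\|^2+\|w\|^2).$$
So $S$ satisfies Condition (Q). Apply Lemma 2.2 and Theorem 4.1. □

**Theorem 5.2.** *Let $0<p<1$ and $0<c\le d$, and let $m\ge0$ be an integer.*

1. *Every sequence in $\mathcal S_m(p)$ is admissible if and only if $p\le2^{-m-2}$.*
2. *The sequence $cn^{-p}$ is admissible if and only if $p\le1/4$.*
3. *The sequence $c\,2^{-\lfloor p\log_2n\rfloor}$ is admissible if and only if $p\le1/8$.*

*Proof.* If $p\le2^{-m-2}$, every sequence in $\mathcal S_m(p)$ satisfies $(J_m)$ with $P=\lfloor N/2\rfloor$. The sequences in (2) and (3) belong to $\mathcal S_0(p)$ and $\mathcal S_1(p)$, respectively. So Theorem 5.1 gives all the positive assertions.

Let $p>2^{-m-2}$. Every sequence in $\mathcal S_m(p)$ has $\sum_na_n=\infty$. By Theorem 4.2, it suffices to find staircases of small cost.

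For $m=0$ and $a_n=cn^{-p}$, choose $1/2<p_0<\min\{1,2p\}$ and put $\ell_0=\lfloor n_0^{p_0}\rfloor$. The cost tends to $0$ as $n_0\to\infty$.

For $m\ge1$, choose $p_m$ and then $p_0$ so that
$$\max\{p,2^{-m-1}\}<p_m<\min\{1,2p\},\qquad\max\{1/2,p_m\}<p_0<\min\{1,2^mp_m\}.$$
Put $p_i=p_0(p_m/p_0)^{i/m}$. Then $p<p_i<p_{i-1}<2p_i$ for $1\le i\le m$.

Start from the sequence in (3), which drops from $c2^{1-k}$ to $c2^{-k}$ at $N_k=\lceil2^{k/p}\rceil$. For each large $k$, put $n_1=N_k$ and $\ell_i=\lfloor N_k^{p_i}\rfloor$; this determines $n_0,\dots,n_{m+1}$. Redefine
$$a_n=c\,2^{1-k-i/m}\qquad(n_i\le n<n_{i+1},\ 1\le i\le m).$$
For $m=1$, nothing is changed. Since $\ell_i=o(N_k)$ and $N_{k+1}/N_k\to2^{1/p}>2$, the new sequence belongs to $\mathcal S_m(p)$. The numbers $s_i$ and $s_{i-1}-s_i$ are of order $N_k^{-p}$. Hence the cost of the $k$-th staircase is
$$O\Big(N_k^{-1}+N_k^{1-2p_0}+\sum_{i=1}^m\big(N_k^{2p-2p_i}+N_k^{p_{i-1}-2p_i}\big)+N_k^{p_m-2p}\Big),$$
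which tends to $0$. □

Thus, for $1/8<p\le1/4$, the sequence $cn^{-p}$ is admissible, but it ceases to be so after a rounding which increases each term by a factor less than two. The next theorem shows that no vanishing lower bound can replace $\inf_na_n>0$ in Theorem 1.1, even for monotone step sizes.

**Theorem 5.3.** *Let $\{\underline a_n\}\subset(0,d]$ tend to $0$. Then there is a nonincreasing sequence $\{a_n\}$ with $\underline a_n\le a_n\le d$ and $a_n\to0$ which is not admissible.*

*Proof.* Start with the value $d$. At stage $k\ge1$, put $\sigma=d2^{-k}$, so that the current value is $2\sigma$. Keep this value up to an index $n_0\ge k$, beyond the previous staircase, such that $\underline a_n\le\sigma$ for all $n\ge n_0$. Put $\ell=\lceil\sigma^{-3/2}\rceil$, and choose $m\ge1$ with $8^m\ell\ge n_0$. Insert the staircase
$$\ell_i=8^{m-i}\ell\ \ (0\le i\le m),\qquad s_0=2\sigma,\qquad s_i=\sigma(2-2^{i-m})\ \ (1\le i\le m).$$
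It ends at the value $s_m=\sigma$, from which the next stage starts.

The resulting sequence is nonincreasing, tends to $0$, and satisfies $a_n\ge\underline a_n$. Since $\ell\sigma\to\infty$, we have $\sum_na_n=\infty$. From $s_{i-1}-s_i\ge\sigma2^{i-1-m}$ we obtain
$$\chi\le\frac1k+\frac2\ell+\sum_{i=1}^m\Big(\frac{4\cdot16^{i-m}}{(\ell\sigma)^2}+\frac{128\cdot2^{i-m}}\ell\Big)+\ell\sigma^2\le\frac1k+\frac{258}\ell+\frac5{(\ell\sigma)^2}+\ell\sigma^2 .$$
This tends to $0$ as $k\to\infty$, so Theorem 4.2 applies. □

Finally, a mapping satisfying (1.2) can imitate jumps by itself. The two classes which [11] treats alike therefore behave differently when the step sizes vanish.

**Theorem 5.4.** *Let $a_n=cn^{-p}$ with $0<p<1$ and $0<c\le d$. Let $C=H$ be infinite-dimensional, and let $\{\alpha_n\}\subset[\underline\alpha,\overline\alpha]$. Then there are a skew operator $A$ with $\|A\|\le1$, a mapping $S:H\to H$ satisfying (1.2) with $s=4$, and an initial point, such that $0\in\Omega$ but the iterates (1.1) do not converge weakly.*

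*Proof.* Choose $m\ge1$ with $p>2^{-m-2}$, and let $\{a_n'\}$ be the sequence constructed for this $m$ in the proof of Theorem 5.2. Then $\mu_n=a_n/a_n'\in[1/4,1]$.

Write $H=H_0\oplus\mathbb R$. Apply Lemma 3.5 in $H_0$, with step sizes $a_n'$, weights $\alpha_n\mu_n\in[\underline\alpha/4,1]$ and a small $\delta$. Call the resulting skew operator $A_0$, and put $T=(I+B)^{-1}$. We have $a_n\le a_n'$ and
$$\alpha_n\mu_n(a_n'A_0\bar x_n+b_n)=\alpha_n(a_nA_0\bar x_n+\mu_nb_n).$$
Hence the sequence $\{x_n\}\subset H_0$ of Lemma 3.3 stays within $1/3$ of $\{\bar x_n\}$, and it does not converge weakly.

Put $\xi_1=1$ and $\xi_{n+1}=(1-\alpha_n\mu_n)\xi_n$. These numbers are distinct, so there is a function $\mu:\mathbb R\to[1/4,1]$ with $\mu(\xi_n)=\mu_n$. For $u=(x,\xi)\in H$, define
$$Au=(A_0x,0),\qquad\hat Tu=(Tx,0),\qquad Su=(1-\mu(\xi))u+\mu(\xi)\hat Tu .$$
Then $0\in\Omega$, and the iterates (1.1) starting at $(x_1,\xi_1)$ are exactly $(x_n,\xi_n)$. Since $\hat T$ is nonexpansive and $Sv$ lies between $v$ and $\hat Tv$, we have
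$$\|u-Sv\|\le\|u-v\|+\|u-\hat Tu\|\le\|u-v\|+4\|u-Su\|$$
for all $u,v\in H$. □

**Remark 2.** The hypotheses of Theorems 4.1 and 4.2 are not complementary, so we do not obtain a characterization of all admissible sequences. Generalized hybrid mappings with $\beta\ge\alpha+1$ are not covered by Theorem 5.1.

## References

[1] H. H. Bauschke and T. T. Tung, *Cesàro means of firmly nonexpansive iterates need not converge strongly*, arXiv:2605.25491.

[2] H. Brézis and P.-L. Lions, *Produits infinis de résolvantes*, Israel J. Math. **29** (1978), 329–345.

[3] Y. Cai, A. Oikonomou, and W. Zheng, *Tight last-iterate convergence of the extragradient and the optimistic gradient descent-ascent algorithm for constrained monotone variational inequalities*, arXiv:2204.09228.

[4] B. Djafari Rouhani, *Asymptotic behaviour of quasi-autonomous dissipative systems in Hilbert spaces*, J. Math. Anal. Appl. **147** (1990), 465–476.

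[5] E. M. Gafni and D. P. Bertsekas, *Two-metric projection methods for constrained optimization*, SIAM J. Control Optim. **22** (1984), 936–964.

[6] J. García-Falset, E. Llorens-Fuster, and T. Suzuki, *Fixed point theory for a class of generalized nonexpansive mappings*, J. Math. Anal. Appl. **375** (2011), 185–195.

[7] A. Genel and J. Lindenstrauss, *An example concerning fixed points*, Israel J. Math. **22** (1975), 81–86.

[8] P. Kocourek, W. Takahashi, and J.-C. Yao, *Fixed point theorems and weak convergence theorems for generalized hybrid mappings in Hilbert spaces*, Taiwanese J. Math. **14** (2010), 2497–2511.

[9] E. Kopecká and A. Paszkiewicz, *Strange products of projections*, Israel J. Math. **219** (2017), 271–286.

[10] G. M. Korpelevich, *The extragradient method for finding saddle points and other problems*, Matecon **12** (1976), 747–756.

[11] R. Kubota, W. Takahashi, and Y. Takeuchi, *The structure of projection methods for variational inequality problems and weak convergence theorems*, Sci. Math. Jpn.

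[12] G. J. Minty, *Monotone (nonlinear) operators in Hilbert space*, Duke Math. J. **29** (1962), 341–346.

[13] N. Nadezhkina and W. Takahashi, *Weak convergence theorem by an extragradient method for nonexpansive mappings and monotone mappings*, J. Optim. Theory Appl. **128** (2006), 191–201.

[14] A. Nemirovski, *Prox-method with rate of convergence $O(1/t)$ for variational inequalities with Lipschitz continuous monotone operators and smooth convex-concave saddle point problems*, SIAM J. Optim. **15** (2004), 229–251.

[15] Z. Opial, *Weak convergence of the sequence of successive approximations for nonexpansive mappings*, Bull. Amer. Math. Soc. **73** (1967), 591–597.

[16] G. B. Passty, *Ergodic convergence to a zero of the sum of monotone operators in Hilbert space*, J. Math. Anal. Appl. **72** (1979), 383–390.

[17] L. Shen and F. Kılınç-Karzan, *Parameter-free non-ergodic extragradient algorithms for solving monotone variational inequalities*, arXiv:2604.07662.

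[18] W. Takahashi, N.-C. Wong, and J.-C. Yao, *Attractive point and weak convergence theorems for new generalized hybrid mappings in Hilbert spaces*, J. Nonlinear Convex Anal. **13** (2012), 745–757.

[19] *Sharp vanishing-resolvent thresholds for viscosity equilibrium and split fixed-point iterations*, arXiv:2612.09454.
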